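\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage,hyperref}
\numberwithin{equation}{section}

\newcommand{\e}{{\rm e}}
\newcommand{\dd}{{\rm d}}
\newcommand{\E}{\mathbb{E}}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}

\begin{document}
\title{{\Large\bf A short proof of the first passage time transform\\ for the Halfin-Whitt diffusion}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Fralix, Knessl and van Leeuwaarden expressed the Laplace transform of the time that the Halfin-Whitt diffusion needs to reach a level $b>0$ in terms of parabolic cylinder functions. We give a short, self-contained proof of their two formulas, for every real drift parameter $\beta$, every starting point $x<b$ and every transform variable with positive real part. The denominator of the formulas, read as a function of the level, continues the parabolic cylinder solution across the origin, and one application of It\^o's formula to the resulting function gives both. The proof involves no first passage density, no asymptotics of special functions and no equations for unknown constants. The same function yields the mean passage time and, for $\beta>0$ and fixed $x$, the exponential limit law as $b\to\infty$.

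\vspace{1.5mm}
\noindent{\it AMS Subject Classification}: 60K25, 60J60, 60G44.
\end{abstract}

\section{Introduction}
In 1981 Halfin and Whitt \cite{HW} showed that if the $GI/M/s$ queue is run at traffic intensity $1-\beta/\sqrt{s}$, then the number of customers, centered at $s$ and divided by $\sqrt{s}$, has a diffusion limit as $s\to\infty$. The limit has constant drift on the positive half-line, where customers wait, and linear drift on the negative half-line, where servers idle. Its passage time to a level $b>0$ approximates the time until $b\sqrt{s}$ customers are waiting.

Maglaras and Zeevi \cite{MZ} computed the mean of this passage time, and Fralix, Knessl and van Leeuwaarden \cite[Theorems 1 and 2]{FKL} found its Laplace transform. The derivation in \cite{FKL} transforms the backward equation for the passage time density into a boundary value problem. It then selects the solution of the Hermite equation that decays at $-\infty$, and determines two constants from two interface equations. This is brief, but it takes as known the existence and regularity of the density and the behavior of the other Hermite solutions, and it omits the final elimination. Knessl and van Leeuwaarden \cite[Corollary 6]{KL} later recovered the transform as a limit of the exact transform for the $M/M/s$ queue.

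For general one-dimensional diffusions, such transforms are known to be ratios $\psi(x)/\psi(b)$, where $\psi$ solves a second order differential equation. This goes back to Darling and Siegert \cite{DS}. In the general theory \cite[Chapter II]{BS}, the transform variable is real and $\psi$ is singled out by positivity, monotonicity and the classification of the boundary. Shao and Wang \cite{SW} treated piecewise linear drifts by first proving that a density exists and then applying \cite{DS}, with the constants on successive intervals left to a recursion.

We use instead the classical method of stopping a martingale. Its ingredients here are known. The integral that we use below zero goes back to Shepp \cite{Shepp}, and was used for Ornstein-Uhlenbeck processes by Novikov \cite{Nov} and by Borovkov and Novikov \cite{BN}, whose stopping argument is the closest to ours. Ji, Li and Zhou \cite{JLZ} build martingales from solutions joined at thresholds when the coefficients are piecewise constant.

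Our contribution is to arrange these ingredients so that nothing has to be solved for. The denominator in the formulas of \cite{FKL}, with the level $b$ replaced by the state $x$, is already the required solution above zero, up to an exponential factor. It fits the solution below zero by inspection. Beyond the differential equation, the stopping argument needs only bounds that are visible from the integral. Thus the density, the second Hermite solution, the boundary classification and the linear system all drop out. The argument applies directly to complex values of the transform variable, and it shows that the denominators do not vanish in the right half-plane.

Section \ref{sec:main} states the results, and Section \ref{sec:proof} contains the whole proof of the two theorems. Section \ref{sec:cons} derives two known consequences. We do not revisit the asymptotic expansions for the dominant singularity given in \cite{FKL}.

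\section{Main results}\label{sec:main}
Let $\beta\in\mathbb{R}$ and let $W$ be a standard Brownian motion. The Halfin-Whitt diffusion started at $x$ is the solution of
\begin{equation}\label{sde}
\dd X(t)=A(X(t))\,\dd t+\sqrt{2}\,\dd W(t),\qquad X(0)=x,\qquad A(y)=-\beta-\min(y,0).
\end{equation}
Since $A$ is Lipschitz, the solution is unique and exists for all time. As in \cite{FKL}, the infinitesimal variance is $2$; any other positive value reduces to this one on rescaling the state and $\beta$. For $x<b$ put
\begin{equation}
T_x(b)=\inf\{t\ge 0: X(t)=b\},\qquad \varphi_{x,b}(\theta)=\E\big[\e^{-\theta T_x(b)}\big],\qquad \Re(\theta)>0,
\end{equation}
where $\e^{-\theta T_x(b)}$ is read as $0$ if $T_x(b)=\infty$.

All that we need about the parabolic cylinder function is its definition,
\begin{equation}\label{D}
D_{-\theta}(z)=\frac{\e^{-z^2/4}}{\Gamma(\theta)}\int_0^\infty u^{\theta-1}\e^{-zu-u^2/2}\,\dd u,\qquad \Re(\theta)>0.
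\end{equation}
We write $D_{-\theta}'$ for its derivative in $z$. Let $r=\frac12\sqrt{\beta^2+4\theta}$, with $\Re(r)>0$, and set
\begin{equation}\label{M}
M(\theta;\beta,b)=\cosh(rb)-\frac{D_{-\theta}'(-\beta)}{D_{-\theta}(-\beta)}\,\frac{\sinh(rb)}{r}.
\end{equation}
The next two statements are Theorems 1 and 2 of \cite{FKL}, with the point $x=0$ included. The proof also shows that every denominator in \eqref{M}--\eqref{pos} is nonzero.

\begin{theorem}\label{thmneg}
For $\beta\in\mathbb{R}$, $\Re(\theta)>0$ and $x\le 0<b$,
\begin{equation}\label{neg}
\varphi_{x,b}(\theta)=\frac{1}{M(\theta;\beta,b)}\,\frac{D_{-\theta}(-\beta-x)}{D_{-\theta}(-\beta)}\,\exp\Big(\frac{\beta(x-b)}{2}+\frac{x^2}{4}\Big).
\end{equation}
\end{theorem}

\begin{theorem}\label{thmpos}
For $\beta\in\mathbb{R}$, $\Re(\theta)>0$ and $0\le x<b$,
\begin{equation}\label{pos}
\varphi_{x,b}(\theta)=\e^{\beta(x-b)/2}\,\frac{M(\theta;\beta,x)}{M(\theta;\beta,b)}
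=\e^{\beta(x-b)/2}\left[\frac{\sinh(rx)}{\sinh(rb)}-\frac{1}{M(\theta;\beta,b)}\,\frac{\sinh(r(x-b))}{\sinh(rb)}\right].
\end{equation}
\end{theorem}

The second expression in \eqref{pos} is the one given in \cite{FKL}. Letting $\theta\downarrow0$ leads to two further results, in which
\[
I=\int_0^\infty \e^{\beta u-u^2/2}\,\dd u\qquad\text{and, for $\beta\neq0$,}\qquad K=\frac{1}{\beta^2}+\frac{I}{\beta}.
\]

\begin{proposition}[Mean passage time \cite{MZ}]\label{mean}
For $\beta\in\mathbb{R}$, $b>0$ and $x<b$,
\begin{equation}\label{g}
\E[T_x(b)]=\int_x^b g(y)\,\dd y,\qquad
g(y)=\begin{cases}
\int_0^\infty \e^{(y+\beta)u-u^2/2}\,\dd u, & y\le 0,\\[1mm]
\e^{\beta y}\big(I+\int_0^y\e^{-\beta v}\,\dd v\big), & y\ge 0.
\end{cases}
\end{equation}
\end{proposition}

For example, if $\beta\ne0$ and $x\ge0$, the mean equals $(x-b)/\beta+K(\e^{\beta b}-\e^{\beta x})$.

\begin{proposition}[Exponential limit law \cite{FKL,MZ}]\label{explaw}
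Fix $\beta>0$ and $x\in\mathbb{R}$. As $b\to\infty$, the law of $T_x(b)/(K\e^{\beta b})$ converges to the exponential law with mean one.
\end{proposition}

\section{Proofs of Theorem \ref{thmneg} and Theorem \ref{thmpos}}\label{sec:proof}
Fix $\theta$ with $\Re(\theta)>0$, and define
\begin{equation}\label{H}
H(x)=\e^{\beta^2/4+\beta x/2}\times
\begin{cases}
\e^{x^2/4}D_{-\theta}(-\beta-x), & x\le 0,\\[1mm]
D_{-\theta}(-\beta)\cosh(rx)-D_{-\theta}'(-\beta)\,r^{-1}\sinh(rx), & x\ge 0.
\end{cases}
\end{equation}
At $x=0$ both expressions after the brace have value $D_{-\theta}(-\beta)$ and slope $-D_{-\theta}'(-\beta)$, so $H\in C^1(\mathbb{R})$. We show that $\varphi_{x,b}(\theta)=H(x)/H(b)$.

\paragraph{The differential equation.} By \eqref{D},
\begin{equation}\label{int}
H(x)=\frac{1}{\Gamma(\theta)}\int_0^\infty u^{\theta-1}\e^{(x+\beta)u-u^2/2}\,\dd u,\qquad x\le 0.
\end{equation}
The $k$th derivative in $x$ of the integrand is dominated by the integrable function $u^{\Re(\theta)-1+k}\e^{\beta u-u^2/2}$. Hence we may differentiate under the integral, and $H$ and $H'$ are bounded on every half-line $(-\infty,b]$. For $x<0$,
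\[
H''+AH'-\theta H=-\frac{1}{\Gamma(\theta)}\int_0^\infty\frac{\partial}{\partial u}\Big(u^{\theta}\e^{(x+\beta)u-u^2/2}\Big)\dd u=0.
\]
The same equation holds for $x>0$, where $H$ is a combination of the exponentials $\e^{\alpha_\pm x}$ and $\alpha_\pm=\beta/2\pm r$ are the roots of $\alpha^2-\beta\alpha=\theta$. Since $\theta H-AH'$ is continuous at $0$, it follows that $H\in C^2(\mathbb{R})$ and
\begin{equation}\label{ode}
H''+AH'=\theta H\qquad\text{on }\mathbb{R}.
\end{equation}

\paragraph{Stopping.} Take any real numbers $x<b$, and write $T=T_x(b)$. By It\^o's formula and \eqref{ode},
\[
\e^{-\theta(t\wedge T)}H(X(t\wedge T))=H(x)+\sqrt2\int_0^{t\wedge T}\e^{-\theta v}H'(X(v))\,\dd W(v).
\]
Up to time $T$ the path stays in $(-\infty,b]$, so the integrand is bounded and the integral has mean zero. The left side is also bounded. As $t\to\infty$ it tends to $\e^{-\theta T}H(b)$ if $T<\infty$, and to $0$ otherwise. Bounded convergence gives
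\begin{equation}\label{key}
H(x)=H(b)\,\varphi_{x,b}(\theta).
\end{equation}
If $H(b)=0$ for some real $b$, then by \eqref{key} the integral \eqref{int} vanishes for all sufficiently negative $x$. This is impossible, because an integrable function whose Laplace transform vanishes on a half-line is zero almost everywhere \cite[Chapter II]{Widder}. So $H$ has no real zeros, and $\varphi_{x,b}(\theta)=H(x)/H(b)$.

\paragraph{The two formulas.} As $H(0)\neq0$, we have $D_{-\theta}(-\beta)\ne0$. With $M(y)=M(\theta;\beta,y)$, the second line of \eqref{H} now reads
\[
H(y)=\e^{\beta^2/4+\beta y/2}D_{-\theta}(-\beta)M(y),\qquad y\ge0.
\]
Let $b>0$. Then $M(b)\neq0$, and $H(x)/H(b)$ is \eqref{neg} when $x\le0$ and the first expression in \eqref{pos} when $x\ge0$. Finally, the addition formula for $\sinh$ gives
\[
M(b)\sinh(rx)-M(x)\sinh(rb)=\sinh(r(x-b)),
\]
since the terms containing $D'_{-\theta}$ cancel. We may divide by $M(b)\sinh(rb)$, because $\Re(rb)>0$, and this gives the second expression in \eqref{pos}. \qed

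\section{Proofs of Propositions \ref{mean} and \ref{explaw}}\label{sec:cons}
We let $\theta\downarrow0$ in \eqref{key}, as is done for L\'evy-driven Ornstein-Uhlenbeck processes in \cite{BN}. Since $\theta\Gamma(\theta)\to1$, differentiation of \eqref{int} and dominated convergence show that $H'/\theta\to g$ uniformly on $(-\infty,0]$. In particular $H'(0)/\theta\to I$. In the same way, by \eqref{ode},
\[
H(0)=\frac{H''(0)-\beta H'(0)}{\theta}\to\int_0^\infty(u-\beta)\e^{\beta u-u^2/2}\,\dd u=1.
\]
Solutions of the linear equation \eqref{ode} depend continuously on $\theta$ and on their data at $0$. Therefore $H\to1$ uniformly on compact sets.

\begin{proof}[Proof of Proposition \ref{mean}]
For $y\ge0$, integration of \eqref{ode} gives
\[
H'(y)=\e^{\beta y}\Big(H'(0)+\theta\int_0^y\e^{-\beta v}H(v)\,\dd v\Big).
\]
Thus $H'/\theta\to g$ uniformly on $[x,b]$, and by \eqref{key},
\[
\frac{1-\varphi_{x,b}(\theta)}{\theta}=\frac{1}{H(b)}\int_x^b\frac{H'(y)}{\theta}\,\dd y\to\int_x^b g(y)\,\dd y.
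\]
The left side tends to $\E[T_x(b)]$ by monotone convergence.
\end{proof}

\begin{proof}[Proof of Proposition \ref{explaw}]
For $b>0$ we can write
\[
H(b)=c\,\e^{\alpha_+b}+(H(0)-c)\,\e^{\alpha_-b},\qquad c=\frac{H'(0)-\alpha_-H(0)}{2r}.
\]
Since $\beta>0$, we have $2r\to\beta$, $\alpha_-\sim-\theta/\beta$ and $\alpha_+=\beta-\alpha_-$, so that $c\sim K\theta$. Fix $\xi>0$, put $\theta=\xi/(K\e^{\beta b})$ and let $b\to\infty$. Then $\alpha_-b\to0$, whence $H(b)\to\xi+1$, while $H(x)\to1$. By \eqref{key}, $\varphi_{x,b}(\theta)\to1/(1+\xi)$, and the continuity theorem for Laplace transforms completes the proof.
\end{proof}

\end{document}
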